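# Universal Consistency of Regularized Adaptive Mixtures With Scheduled Creation

Claude

*Autonomous unpublished manuscript*

Adaptive mixtures estimate a density from a stream of independent identically distributed observations. Each observation either updates a normal mixture by recursive EM or creates a new term. Priebe (1994) obtained almost sure $L_1$ convergence for a class of bounded continuous univariate densities, on the hypothesis that creation places the estimate near a good maximum of the likelihood. In this article that hypothesis is removed. The recursion is given a decreasing variance floor, a vanishing constant in the denominator of the E step, and an explicit schedule for creating terms at observed points. It then converges almost surely in $L_1$ for every density on $\mathbb R^d$, and the number of terms can be made to grow arbitrarily slowly. For compactly supported densities the constant may be omitted. Under smoothness and moment conditions, one schedule gives an algebraic, though not minimax, rate.

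KEY WORDS: Finite mixture models; Local maxima; Method of sieves; Recursive EM; Universal consistency.

## 1. INTRODUCTION AND SUMMARY

This article concerns density estimators that store a normal mixture and discard each observation after one use. The adaptive mixtures procedure of Priebe (1994) is of this kind. It adjusts all proportions, means, and variances by the recursion of Titterington (1984), and from time to time it adds a small term centered at the current observation.

The main result of Priebe (1994, thm. 2) asserts strong $L_1$ consistency for bounded continuous univariate densities that have finite entropy and vanish at infinity. It assumes that creations are sufficiently far apart. It also assumes that, when the likelihood has local maxima, creation moves the estimate close to a nearly global one. The second assumption is the heart of the problem. Mixture likelihoods can have poor local maxima even in the population (Jin et al. 2016), and a term of negligible weight hardly changes the fitted density. Section 2.5 shows that with a fixed creation threshold the procedure can be inconsistent.

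Here that assumption is replaced by conditions on the step sizes and creation times, all under the user's control. The update rule is regularized by a variance floor and a background constant. The results are as follows.

1. The estimate converges almost surely in $L_1$ for **every** density on $\mathbb R^d$. No boundedness, continuity, moment, or entropy condition is needed, and nothing is assumed about the likelihood surface. If the support is compact, the background constant may be zero.
2. With the original step size $1/n$ and suitable creation weights, the number of terms can eventually be held below **any** sequence tending to infinity. No bounded number suffices for all densities.
3. If the creation weight equals the step size, as in the original create rule, then steps $n^{-a}$ with $1/2<a<1$ allow any growth faster than $\log n$. Steps $1/n$ allow $n\exp\{-(\log n)^\kappa\}$ terms for any $0<\kappa<1/2$.
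4. There is an explicit error bound. For one schedule it gives an algebraic rate for densities with some $L_1$ smoothness and some finite moment.

These appear to be the first results of this generality for a recursive EM procedure that estimates proportions, means, and covariances together.

Section 2 defines the procedure and relates it to earlier work. Section 3 proves the convergence theorem. Section 4 constructs schedules and derives complexity bounds and rates. Section 5 treats discriminant analysis, and Section 6 states what remains open.

## 2. THE PROCEDURE

Let $\zeta_1,\zeta_2,\ldots$ be independent with law $P$ and density $\alpha_0$ on $\mathbb R^d$. Write $\phi(x;\mu,\Sigma)$ for the normal density and $\phi_\delta=\phi(\cdot\,;0,\delta^2I)$. After $n$ observations the procedure stores the parameters of

$$f_n=\sum_{i=1}^{m_n}\pi_i\phi_i,\qquad \phi_i=\phi(\cdot\,;\mu_i,\Sigma_i),$$

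and reports $\hat\alpha_n=f_n/\int f_n$. Step $n$ uses $\zeta_n$ to turn $f_{n-1}$ into $f_n$. The step sizes $\beta_n$ and creation weights $w_n$ are deterministic numbers in $(0,1)$.

Fix integers $1=N_1<N_2<\cdots$. *Stage* $k$ consists of the steps $N_k<n\le N_{k+1}$. It has a floor $\delta_k$ and a background level $b_k$, chosen in one of two ways.

**Version I** (any $\alpha_0$). The sequences $\delta_k$ and $b_k$ are positive and nonincreasing, with $b_k\delta_k^d=1/k$. The *standard choice* is $\delta_k=k^{-1/(2d)}$ and $b_k=k^{-1/2}$.

**Version II** ($\alpha_0$ of compact, possibly unknown, support). Here $b_k=0$ and $\delta_k=(1+\log k)^{-1/3}$.

The initial mixture is $f_1=\phi(\cdot\,;\zeta_1,\delta_1^2I)$.

### 2.1 Update Rule

At step $n$ of stage $k$, put

$$\rho_i=\frac{\pi_i\phi_i(\zeta_n)}{f_{n-1}(\zeta_n)+b_k},\qquad \gamma_i=\min\Big\{\frac{\beta_n\rho_i}{\pi_i},\frac12\Big\},\qquad \chi_i=1\{\Sigma_i\succeq\delta_k^2I\}.\tag{1}$$

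The updated parameters are

$$\begin{aligned}\pi_i^+&=\pi_i+\beta_n(\rho_i-\pi_i),\\ \mu_i^+&=\mu_i+\gamma_i(\zeta_n-\mu_i),\\ \Sigma_i^+&=\Sigma_i+\chi_i\gamma_i\{(\zeta_n-\mu_i)(\zeta_n-\mu_i)^T-\Sigma_i\}.\end{aligned}\tag{2}$$

This differs from Priebe's rule in three respects. The factor $\chi_i$ enforces a lower bound on the variances, as his sieve also does. The constant $b_k$ discounts observations that no term explains, like the improper noise component of Hennig (2004). The cap $1/2$ only keeps the early steps well defined, and is inactive in all late stages under the conditions below.

### 2.2 Create Rule

Creation has its original form:

$$f_n=(1-w_n)f_{n-1}+w_n\,\phi(\cdot\,;\zeta_n,\delta_k^2I).\tag{3}$$

By induction, the mixture entering stage $k$, and any mixture that either rule could produce during that stage, satisfies

$$\pi_i>0,\qquad \sum_i\pi_i\le1,\qquad \Sigma_i\succeq\tfrac12\delta_k^2I,\qquad \phi_i\le\delta_k^{-d}.\tag{4}$$

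In Version I each such mixture $f$ also satisfies

$$f+b_k\ge 1/(k\delta_k^d)\quad\text{on the support of }P.\tag{5}$$

In Version II, (5) holds for all large $k$. To see this, let $R$ be the diameter of the support. The means stay in its convex hull, $\Sigma_i\preceq\Lambda I$ with $\Lambda=\max(R^2,\delta_1^2)$, and the proportions sum to one. Hence $f\ge(2\pi\Lambda)^{-d/2}\exp(-R^2/\delta_k^2)=k^{-o(1)}$ on the support, while $1/(k\delta_k^d)=k^{-1+o(1)}$.

### 2.3 Decision Rule

Let $\mathcal P_n=1$ if step $n$ creates and $\mathcal P_n=0$ if it updates. The decision may be any measurable function of $\zeta_1,\ldots,\zeta_n$ that obeys the conditions below.

A deterministic set of steps is designated as *trials*, with $L_k$ of them in stage $k$. The *length* of a run of consecutive steps is the sum of its $\beta_n$. A $(T,W)$-*block* is a run made of two successive parts. The first has length at most $T$, and the weights $w_n$ of its trials total at least $W$. The second has length between $T$ and $2T$.

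The following conditions are imposed for all $k\ge k_0$, with sums taken over stage $k$.

- **(A)** $(k+\log L_k)\sum\beta_n^2\le k^{-9}$.
- **(B)** $\sum\mathcal P_n(w_n+\beta_n)\le k^{-5}$ almost surely.
- **(C)** For some $0<W_k\le1/e$ and $T_k\ge k^2\log(1/W_k)$, the stage contains $J_k\ge k^8T_k$ disjoint $(T_k,W_k)$-blocks.
- **(D)** At each trial, $\Pr(\mathcal P_n=0\mid\zeta_1,\ldots,\zeta_{n-1})\le1/(2k)$.

The simplest rule creates exactly at the trials. For that rule the conditions do not involve $\alpha_0$. Further data-driven creations of any kind are allowed within the budget (B).

### 2.4 Relationship to Other Methods

Maximum likelihood over normal mixture sieves was studied by Geman and Hwang (1982). Rates were later obtained by Genovese and Wasserman (2000) and Maugis-Rabusseau and Michel (2013), and a greedy variant was analyzed by Li and Barron (2000). These estimators require global maximization over a stored sample.

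Kernel estimators are universally consistent (Devroye and Györfi 1985). They can be given few terms by ignoring most of the stream, but this says nothing about recursive EM. Under (B) the total weight ever created is finite, so the fitting must be done by the update rule.

For a fixed number of terms, Cappé and Moulines (2009) proved convergence of online EM to a set of stationary points. Recent global results for EM and gradient EM (Zhou et al. 2025; Balanov and Bendory 2026) assume that the truth is a finite normal mixture with known covariance. Predictive recursion (Tokdar, Martin, and Ghosh 2009) is consistent for suitable mixture densities, but it only reweights a fixed family of kernels. Yan, Wang, and Rigollet (2023) move both weights and locations; their theorem starts from a measure of full support and assumes that the iterates converge. De Castro, Gadat, and Marteau (2026) obtain global convergence, for a fixed objective, of a stochastic particle gradient method with births and deaths.

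The closest antecedent of the proof is Wei, Lee, Liu, and Ma (2019). For infinitely wide neural networks, they showed that a tiny mass injected in a descent direction grows exponentially unless the objective improves. Lemma 2 uses their idea. Here it must work for finitely many terms, driven by single observations and created only at data points. It must also control every iterate while the sieve expands and the optimal likelihood possibly diverges. Theorem 1 provides that control.

### 2.5 Example

Priebe's implementation creates a term when the squared Mahalanobis distance from the observation to every term exceeds a fixed threshold $T_C$. Consider his unregularized univariate recursion with $\beta_n=1/n$, any initial variance $\sigma_0^2$, and any $T_C>1$. For each $\varepsilon>0$ there is a continuous compactly supported density for which this procedure is inconsistent with probability at least $1-\varepsilon$.

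Let $\xi_1,\xi_2,\ldots$ be independent with a common continuous density supported in $[-1,1]$, having mean zero and variance $v>1/T_C$. Let $\bar\xi_n$ be their running mean and put $U_n=n^{-1}\sum_{j=2}^n(\xi_j-\bar\xi_{j-1})^2$. Almost surely $\bar\xi_n\to0$ and $U_n\to v$. So for some $n_0$, with probability at least $1-\varepsilon$,

$$T_CU_n>(1+|\bar\xi_n|)^2\quad\text{for all }n\ge n_0.$$

Take $\zeta_j=c\,\xi_j$, where $c>0$ and $4c^2n_0\le\sigma_0^2$. While there is one term, its mean is $c\,\bar\xi_n$ and its variance is $\sigma_0^2/n+c^2U_n$. For $n<n_0$ this variance is at least $4c^2$, which prevents creation. For $n\ge n_0$ the displayed inequality prevents it. On this event the estimate converges to a normal density, and so not to $\alpha_0$.

## 3. CONVERGENCE PROPERTIES

Throughout, $C$ denotes a constant that depends only on $d$ and may change from line to line. The accuracy available at stage $k$ is measured by

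$$\tau_k=\frac1k+\int\min(\alpha_0,b_k)+\inf_q\|q*\phi_{\delta_k}-\alpha_0\|_1,\tag{6}$$

where $q$ ranges over probability densities with $q\le2\alpha_0$. If $\delta_k\to0$ and $b_k\to0$, then $\tau_k\to0$ for every $\alpha_0$. This follows from dominated convergence and the choice $q=\alpha_0$.

### 3.1 The Sieve

Let $S_k$ be the convex set of all mixtures, finite or not, of normal densities with covariance $\succeq\delta_k^2I/2$, having total mass at most one. Define

$$\ell_k(g)=\int\log(g+b_k)\,dP-\int g,\qquad G_k(f)=\sup_{g\in S_k}\ell_k(g)-\ell_k(f).$$

Thus $G_k(f)$ is the shortfall of $f$ from the global maximum over mixtures with any number of terms. Call $f\in S_k$ *admissible* if it satisfies (5). In that case $(g+b_k)/(f+b_k)\le k+1$ on the support of $P$ for all $g\in S_k$, so

$$G_k(f)\le\log(k+1)+1.\tag{7}$$

The analog of the gradient function of Lindsay (1983) is

$$D_f(y)=\int\frac{\phi_{\delta_k}(x-y)}{f(x)+b_k}\,P(dx).$$

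Call $f$ *saturated* if $P\{y:D_f(y)\ge1+1/k\}<1/k$.

**Theorem 1.** *Let $f$ be admissible at stage $k$.*

*(a) If $f$ is saturated, then $G_k(f)\le C\tau_k\log(2+1/\tau_k)$.*

*(b) If $f$ is also admissible at stage $k+1$, then $G_{k+1}(f)\le G_k(f)+C/k$.*

*(c) For every $j\le k$, $\|f-\alpha_0\|_1^2\le C\{G_k(f)+\tau_j\}$.*

*Proof.* Write $b=b_k$, $\delta=\delta_k$, $F=f+b$, and $\Omega=\{\alpha_0>b\}$. Put

$$t=\int\min(\alpha_0,b)=\int_\Omega b+\int_{\Omega^c}\alpha_0.$$

(a) Let $d\nu=dP/F$. Every cube $K$ of side $\delta$ has $\nu(K)\le2(2\pi e)^{d/2}\delta^d$. Otherwise $D_f\ge2$ throughout $K$, while (5) gives $P(K)\ge\nu(K)/(k\delta^d)\ge1/k$, contradicting saturation.

Summing over a lattice of cubes gives $\int\phi(x;\mu,\delta^2I/2)\,\nu(dx)\le C$ for every $\mu$. Each $g\in S_k$ is a mixture of such densities. Hence $u=(g+b)/F$ satisfies

$$\int u\,dP\le C.\tag{8}$$

Write $\tau=\tau_k$, and choose a density $q\le2\alpha_0$ with $\|q*\phi_\delta-\alpha_0\|_1\le\tau$. Put

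$$E=\{D_f<1+1/k\},\qquad g_0=(q1_E)*\phi_\delta,\qquad h=\min(\alpha_0,g_0)1_\Omega.$$

Saturation gives $\int_{E^c}q\le2/k$, so $\|g_0-\alpha_0\|_1\le3\tau$. Therefore

$$\int(\alpha_0-h)\le4\tau,\qquad \int_\Omega\frac{h^2}{F}\le\int\frac{g_0}{F}\,dP=\int_EqD_f\le1+\tau.$$

Where $h>0$, apply $\log x\le x-1$ to both factors of $u=\{(g+b)/h\}\{h/F\}$. This yields

$$\int h\log u\le\int_\Omega\Big(g+b-2h+\frac{h^2}{F}\Big)\le\int g-1+10\tau.$$

Also $\log u\le\log(2+1/\tau)+\tau u$, so (8) gives

$$\int(\alpha_0-h)\log u\le4\tau\log(2+1/\tau)+C\tau.$$

Since $\ell_k(g)-\ell_k(f)=\int\log u\,dP-\int g+\int f$ and $\int f\le1$, adding the two bounds proves (a).

(b) Let $\lambda=\delta_k/\delta_{k+1}$. Given $g\in S_{k+1}$, multiply all its covariances by $\lambda^2$. The result $\tilde g\in S_k$ has the same mass, and $g\le\lambda^d\tilde g$. Thus

$$\frac{g+b_{k+1}}{f+b_{k+1}}\le\lambda^d\frac{b_k}{b_{k+1}}\cdot\frac{\tilde g+b_k}{f+b_k},$$

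where $b_k/b_{k+1}$ is read as 1 in Version II. In both versions $\log(\lambda^db_k/b_{k+1})\le C/k$. Taking logarithms and integrating proves (b).

(c) Now write $\tau=\tau_j$, so that $t\le\tau$. Choose a density $g=q*\phi_{\delta_j}\in S_k$ with $\|g-\alpha_0\|_1\le\tau$, and put $h=\min(\alpha_0,g)1_\Omega$. Then $\int(\alpha_0-h)\le2\tau$. Comparing $f$ with $(f+g)/2$ gives

$$G_k(f)\ge\int\alpha_0\log\frac{F+g+b}{2F}-\frac12\Big(1-\int f\Big).$$

The logarithm is everywhere at least $-\log2$. On $\Omega$ it is at least $(h-F)/(h+F)$, because $g\ge h$ and $\log x\ge1-1/x$. Use the first bound against $\alpha_0-h$ and the second against $h$. Since

$$h\,\frac{h-F}{h+F}=\frac{h-F}{2}+\frac{(h-F)^2}{2(h+F)},\qquad \int_\Omega(h-F)\ge1-\int f-3\tau,$$

it follows that

$$\Delta:=\int_\Omega\frac{(h-F)^2}{h+F}\le2G_k(f)+6\tau.$$

As $\int_\Omega(h+F)\le3$, the Cauchy–Schwarz inequality gives $\int_\Omega|h-F|\le(3\Delta)^{1/2}$. Finally, since $\int f\le1$,

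$$\tfrac12\|f-\alpha_0\|_1\le\int(\alpha_0-f)_+\le\int(\alpha_0-h)+\int_\Omega(|h-F|+b)\le3\tau+(3\Delta)^{1/2}.$$

Because $\tau\le4$, this proves (c). ∎

### 3.2 Asymptotics of the Recursion

**Theorem 2.** *Assume (A)–(D) for $k\ge k_0$. Use Version I with any density $\alpha_0$, or Version II with any compactly supported density $\alpha_0$. There is a $k_1$ such that for each $k\ge k_1$, with probability at least $1-14e^{-k}$,*

$$\max_{N_{k+1}\le n\le N_{k+2}}\Big\{G_{k+1}(f_n)+\|\hat\alpha_n-\alpha_0\|_1^2\Big\}\le C\tau_k\log(2+1/\tau_k).\tag{9}$$

*The index $k_1$ depends only on $d$ and $k_0$ and, in Version II, on the diameter of the support. In particular, if $\delta_k\to0$ and $b_k\to0$, then $\hat\alpha_n\to\alpha_0$ in $L_1$ almost surely.*

The proof shows that the likelihood is nearly monotone within a stage and that the recursion visits a saturated mixture during the stage. "Large $k$" means $k\ge k_1$, and implied constants in this subsection depend only on $d$.

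Fix a stage and drop the index $k$ from $\delta,b,\ell,T,W,J$. For the current mixture $f$, let $F=f+b$ and define the functions

$$r_i=\frac{\phi_i}{F},\qquad z_i(x)=\Sigma_i^{-1/2}(x-\mu_i),\qquad s_i=\Big(z_i,\ \frac{\chi_i}{\sqrt2}(z_iz_i^T-I)\Big).$$

Matrices carry the Frobenius inner product. Put

$$D_i=\int r_i\,dP,\qquad v_i=\int r_is_i\,dP,\qquad Q=\sum_i\pi_i\{(D_i-1)^2+|v_i|^2\}.$$

An additional subscript $n$ denotes the value at $f_n$.

**Lemma 1.** *There is a $C_0=C_0(d)$ such that, for large $k$, the following holds with probability at least $1-6e^{-k}$. For all $N_k\le n\le n'\le N_{k+1}$, and every term $i$ created at a trial of stage $k$ no later than step $n$,*

$$\ell(f_{n'})-\ell(f_n)\ge\sum_{j=n+1}^{n'}\beta_jQ_{j-1}-\frac1{4k},\tag{10}$$

$$D_{i,n'}-D_{i,n}\ge-C_0k^2\sum_{j=n+1}^{n'}\beta_jQ_{j-1}^{1/2}-\frac1{4k},\tag{11}$$

$$\log\frac{\pi_{i,n'}}{\pi_{i,n}}\ge\sum_{j=n+1}^{n'}\beta_j(D_{i,j-1}-1)-\frac1{4k}.\tag{12}$$

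*Proof.* Consider one step, with observation $\zeta$ and step size $\beta$. A superscript $+$ denotes the result that the update rule would give, whether or not that rule is used. Let $\mathrm E$ denote expectation over $\zeta$ given the past.

By (4) and (5), $\phi_i(1+|s_i|)\le C\delta^{-d}$ everywhere, and $1/F$ and $1/F^+$ are at most $k\delta^d$ on the support of $P$. In particular, $r_i\le k$ and $r_i|s_i|\le Ck$ there. By (A), $\beta\le k^{-5}$, so the cap is inactive and $\gamma_i=\beta r_i(\zeta)$.

*Expansion of one update.* One has $\phi_i^+(x)=(\det\Sigma_i)^{-1/2}\phi(z_i(x);y,I+H)$, where

$$y=\gamma_iz_i(\zeta),\qquad H=\chi_i\gamma_i\{z_i(\zeta)z_i(\zeta)^T-I\},\qquad |y|+|H|\le C\beta k.$$

On $|y|+|H|\le1/2$, the second derivatives of $\phi(z;y,I+H)$ in $(y,H)$ are bounded uniformly in $z$. Taylor's theorem gives, uniformly in $x$,

$$\phi_i^+-\phi_i=\beta r_i(\zeta)\langle s_i(\zeta),s_i\rangle\phi_i+O(\beta^2k^2\delta^{-d}).\tag{13}$$

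Also $\pi_i^+=\pi_i[1+\beta\{r_i(\zeta)-1\}]$. Hence $|\phi_i^+-\phi_i|$ and $|f^+-f|$ are at most $C\beta k\delta^{-d}$, and

$$\mathrm E(f^+-f)=\beta\psi+O(\beta^2k^2\delta^{-d}),\qquad \psi=\sum_i\pi_i\phi_i\{D_i-1+\langle v_i,s_i\rangle\}.\tag{14}$$

By the Cauchy–Schwarz inequality, $|\psi|\le C\delta^{-d}Q^{1/2}$.

*Drift of $\ell$.* On the support, $\log F^+-\log F=(f^+-f)/F+O(\beta^2k^4)$. Moreover,

$$\int\frac{\psi}{F}\,dP=\sum_i\pi_i\{D_i(D_i-1)+|v_i|^2\},\qquad \mathrm E\int(f^+-f)=\beta\sum_i\pi_i(D_i-1).$$

Therefore

$$\mathrm E\{\ell(f^+)-\ell(f)\}=\beta Q+O(\beta^2k^4).\tag{15}$$

*Drift of $D_i$.* On the support,

$$\frac{\phi_i^+}{F^+}-\frac{\phi_i}{F}=\frac{\phi_i^+-\phi_i}{F}-r_i\frac{f^+-f}{F}+O(\beta^2k^5).$$

Integrating against $P$ and using (13) and (14),

$$\mathrm E(D_i^+-D_i)\ge\beta|v_i|^2-C_0\beta k^2Q^{1/2}-C\beta^2k^5.\tag{16}$$

The contribution $\beta|v_i|^2$ from the term's own motion is nonnegative and may be dropped.

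*Drift of $\log\pi_i$.* Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\mathrm E\log(\pi_i^+/\pi_i)\ge\beta(D_i-1)-\beta^2k^2.\tag{17}$$

*Accumulation.* Under the update rule, each of $\ell$, $D_i$, and $\log\pi_i$ changes by at most $C\beta k^3$. A creation of weight $w\le k^{-5}$ changes $f$ pointwise by at most $w\delta^{-d}$. It thus changes the three quantities by at most $2wk$, $wk^2$, and $2w$. By (B), replacing the actual increments by those of the update rule costs at most $Ck^{-2}$ over the whole stage. By (A), the remainders in (15)–(17) total at most $Ck^{-5}$.

The centered update increments define at most $1+2L_k$ martingales: one for $\ell$ and two for each trial. Those of a trial are held at zero unless and until its term has been created. The maximal Azuma–Hoeffding inequality states that a martingale started at zero, with increments bounded by constants $c_j$, ever exceeds $(2x\sum c_j^2)^{1/2}$ in absolute value with probability at most $2e^{-x}$.

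Take $c_j=C\beta_jk^3$ and $x=k+\log L_k$. By (A), with probability at least $1-6e^{-k}$, all these martingales stay within $Ck^{-3/2}$ of zero. The total error on any subinterval is then at most $Ck^{-3/2}$, which is below $1/(4k)$ for large $k$. ∎

**Lemma 2.** *For large $k$, with probability at least $1-7e^{-k}$, inequalities (10)–(12) hold and some $f_n$ with $N_k\le n<N_{k+1}$ is saturated.*

*Proof.* Call a trial $n$ in the first part of a block *successful* if $\mathcal P_n=1$ and $D_{f_{n-1}}(\zeta_n)\ge1+1/k$. For a successful trial, let $Z_n$ be $w_n$ divided by the total weight of the trials in that first part. Set $Z_n=0$ at all other steps. The $Z_n$ of any one block sum to at most one. The proof compares two bounds on their sum over the stage.

*Upper bound.* Suppose that (10)–(12) hold. By (7) and (10), the sum of $\beta_nQ_{n-1}$ over the stage is at most $\log(k+1)+2$. Call a block *quiet* if

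$$C_0k^2\sum_{\text{block}}\beta_nQ_{n-1}^{1/2}\le\frac1{4k}.$$

A block has length at most $3T$. By the Cauchy–Schwarz inequality, a block that is not quiet has $\sum_{\text{block}}\beta_nQ_{n-1}\ge(48C_0^2k^6T)^{-1}$. There are therefore at most $Ck^6T\log k$ such blocks. By (C), this is at most $J/(16k)$ for large $k$.

Consider a term $i$ created at a successful trial $n$ of a quiet block. Immediately after creation,

$$D_{i,n}\ge D_{f_{n-1}}(\zeta_n)-w_nk^2\ge1+\frac3{4k}.$$

By (11), $D_i\ge1+1/(4k)$ for the rest of the block. By (12) and (C), the proportion of the term at the end of the block is at least

$$w_n\exp\{T/(4k)-1\}\ge w_nW^{-k/4}/e.$$

The proportions sum to at most one. Hence the $Z_n$ of a quiet block sum to at most $eW^{k/4-1}\le e^{2-k/4}\le1/(16k)$. Adding over all blocks,

$$\sum Z_n\le J/(8k).\tag{18}$$

*Lower bound.* Let $p_n$ be the conditional mean of $Z_n$ given the past. Since $0\le Z_n\le1$, the conditional mean of $e^{-Z_n}$ is at most $1-(1-e^{-1})p_n\le e^{-p_n/2}$. Thus $\exp\{\sum(p_n/2-Z_n)\}$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-k}$,

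$$\sum Z_n\ge\tfrac12\sum p_n-k.\tag{19}$$

If $f_{n-1}$ is not saturated, then by (D) a trial at step $n$ in the first part of a block succeeds with conditional probability at least $1/(2k)$. So if none of the mixtures in question is saturated, $\sum p_n\ge J/(2k)$. Because $J\ge k^{10}$, (19) then gives $\sum Z_n\ge J/(4k)-k>J/(8k)$, contradicting (18). ∎

*Proof of Theorem 2.* With probability at least $1-14e^{-k}$, the conclusion of Lemma 2 holds at stages $k$ and $k+1$. Work on that event.

Theorem 1(a), applied at the saturated mixture of stage $k$ and followed by (10), gives

$$G_k(f_{N_{k+1}})\le C\tau_k\log(2+1/\tau_k)+1/(4k).$$

By Theorem 1(b), passing to $G_{k+1}$ adds at most $C/k$. By (10) at stage $k+1$, continuing to any $n\le N_{k+2}$ adds at most $1/(4k)$. Since $\tau_k\ge1/k$, this proves the bound on $G_{k+1}(f_n)$.

Theorem 1(c), at stage $k+1$ with $j=k$, then bounds $\|f_n-\alpha_0\|_1^2$. Normalization at most doubles the error, because $\|\hat\alpha_n-f_n\|_1=1-\int f_n\le\|f_n-\alpha_0\|_1$. This proves (9).

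By the Borel–Cantelli lemma, (9) holds almost surely for all large $k$. If $\delta_k\to0$ and $b_k\to0$, its right side tends to zero. ∎

## 4. COMPLEXITY AND RATES

**Theorem 3.** *Let terms be created exactly at the trials. In each case below, the stages and trials can be chosen, independently of $\alpha_0$, so that (A)–(D) hold for large $k$ and the stated bound holds for large $n$.*

*(a) If $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$, as for $\beta_n=1/n$, and $M_n\to\infty$ is arbitrary, then suitable weights $w_n$ give $m_n\le M_n$.*

*(b) If $w_n=\beta_n=n^{-a}$ with $1/2<a<1$, and $M_n/\log n\to\infty$, then $m_n\le M_n$.*

*(c) If $w_n=\beta_n=1/n$ and $0<\kappa<1/2$, then $m_n\le n\exp\{-(\log n)^\kappa\}$.*

*(d) If $w_n=\beta_n=n^{-2/3}$, one may take $N_k=k^{40}$, with $m_n=O(n^{11/40}\log n)$.*

*Proof.* Given $W_k$, put $T_k=k^2\log(1/W_k)$ and $J_k=\lceil k^8T_k\rceil$. For large $k$, lay the blocks end to end from the start of the stage. They fit into any run of length $3J_kT_k$. Except in (c), the first part of each block is a single trial. There are no other trials, and (D) is automatic.

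(a) Take $w_n=W_k=k^{-16}$, so that $J_k=O(k^{10}\log k)$. Choose $N_k$ inductively so large that stage $k-1$ holds its blocks, $\sum_{n>N_k}\beta_n^2\le k^{-32}$, and $M_n\ge k^{12}$ for all $n>N_k$. Then (A) holds, and the sum in (B) is at most $2J_kk^{-16}\le k^{-5}$. During stage $k$, $m_n\le1+kJ_k\le k^{12}\le M_n$.

(b) Choose $N_k\ge\max(2N_{k-1},e^k)$ so that $M_n\ge k^{12}\log n$ for all $n>N_k$, and take $W_k=1/(2N_k)$. Then $k$, $T_k$, and $J_k$ are bounded by fixed powers of $\log N_k$. The blocks fit into $(N_k,2N_k]$, whose length is at least $N_k^{1-a}/2$ and on which $w_n\ge W_k$. Up to powers of $\log N_k$, the left sides of (A) and (B) are at most $N_k^{1-2a}$ and $N_k^{-a}$, so both conditions hold. During stage $k$, $m_n\le1+kJ_k\le k^{12}\log N_k\le M_n$.

(c) Fix $\kappa<\kappa'<1/2$. For $k\ge2$ take $N_k=2^{2^k}$ and $W_k=\exp(-2^{\kappa'k})$. The first part of a block consists of consecutive trials, continued until their total weight reaches $W_k$. That total is at most $2W_k$ for large $k$.

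The stage has length asymptotic to $2^k\log2$, while $J_kT_k=O(k^{12}4^{\kappa'k})=o(2^k)$, so the blocks fit. The left sides of (A) and (B) are at most $(k+\log N_{k+1})/N_k$ and $4J_kW_k$, so both conditions hold.

Every term created by step $n$ has initial weight at least $1/n$. Hence during stage $k$,

$$m_n\le N_{k-1}+2n(J_{k-1}W_{k-1}+J_kW_k).$$

The claim follows because $N_{k-1}\le\sqrt n$ and $\log n\le2^{k+1}$.

(d) Take $W_k=(k+1)^{-27}$, which is at most $w_n$ throughout the stage. The stage has length of order $k^{37/3}$, and $J_kT_k=O(k^{12}\log^2k)$. Also $\sum\beta_n^2=O(k^{-43/3})$, and the sum in (B) is $O(k^{-50/3}\log k)$. Thus (A)–(C) hold, and $m_n=O(k^{11}\log k)$ with $k\le n^{1/40}$. ∎

The growth in (a) cannot be replaced by a constant. An $L_1$ limit of normal mixture densities with at most $m$ terms is again such a mixture. Indeed, tightness and uniform integrability confine each term of nonvanishing weight to a compact parameter set.

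**Corollary.** *Use Version I with the standard choice and schedule (d). Suppose that $\int|\alpha_0(x+y)-\alpha_0(x)|\,dx=O(|y|^s)$ for some $0<s\le1$, and that $\int|x|^p\alpha_0(x)\,dx<\infty$ for some $p>0$. With $\theta=\min\{s/d,\,p/(p+d)\}$,*

$$\|\hat\alpha_n-\alpha_0\|_1=O\big(n^{-\theta/160}\sqrt{\log n}\big)\quad\text{almost surely}.$$

*Proof.* The smoothness condition gives $\|\alpha_0*\phi_\delta-\alpha_0\|_1=O(\delta^s)$. Splitting at radius $b^{-1/(p+d)}$ gives $\int\min(\alpha_0,b)=O(b^{p/(p+d)})$. Hence $\tau_k=O(k^{-\theta/2})$. Apply (9) with $k\sim n^{1/40}$. ∎

The exponent has not been optimized and is far from minimax. The procedure does not use $s$ or $p$.

The Mahalanobis test can be retained when $\alpha_0$ is bounded and compactly supported. Consult it only at trials, with the decreasing threshold $T_C=(k^2m)^{-2/d}$, where $m$ is the current number of terms. Since $\Sigma_i\preceq\Lambda I$, the test declines to create on a set of volume at most $Cm(\Lambda T_C)^{d/2}=O(k^{-2})$. So (D) holds for large $k$. Omitting creations preserves (B) and the bounds on $m_n$. Theorems 2 and 3 therefore apply to this rule, and in particular cover all of Priebe's class $A''$ with no background constant.

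## 5. APPLICATION TO DISCRIMINANT ANALYSIS

Suppose that independent identically distributed labeled observations come from finitely many classes, with prior probabilities $p_c>0$ and densities $\alpha_c$ on $\mathbb R^d$. Run the procedure separately on each class, and let $\hat p_c$ be the observed class frequency. Assign $x$ to a class maximizing $\hat p_c\hat\alpha_c(x)$.

**Theorem 4.** *Use Version I with the standard choice and any schedule of Theorem 3. For arbitrary class densities, the conditional probability of misclassification converges almost surely to the Bayes risk.*

*Proof.* If the rule selects class $j$ at $x$ and the Bayes rule selects a different class $i$, then at that point

$$p_i\alpha_i-p_j\alpha_j\le|p_i\alpha_i-\hat p_i\hat\alpha_i|+|p_j\alpha_j-\hat p_j\hat\alpha_j|.$$

The excess risk is therefore at most $\sum_c\|\hat p_c\hat\alpha_c-p_c\alpha_c\|_1$. Almost surely each class supplies an infinite independent sample from its density. The sum tends to zero by Theorem 2 and the strong law of large numbers. ∎

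## 6. CONCLUSIONS

Creation need not place the estimate near a good maximum. A small term at a favorable data point gains weight exponentially unless the mixture moves, and such movement raises the likelihood. Repeated trials therefore force the regularized recursion to track the global maximum over an expanding sieve. This yields strong $L_1$ consistency for every density, with a number of terms that can grow arbitrarily slowly.

The schedules were designed for the proof, and no claim is made about small-sample performance. Three questions remain open here: whether the recursion can attain minimax rates, for which densities of unbounded support the background constant can be omitted, and whether the original choice $w_n=\beta_n=1/n$ permits far fewer terms than Theorem 3(c) uses.
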